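# Exact step-size thresholds for a forward-backward-forward projection method for the multiple-set split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang and Xue analysed a variant CQ algorithm for step sizes $\gamma<1/\rho(A^TA)$, but tested it far beyond this bound. We study larger steps for consistent problems, using exact projections and relaxation parameters in an explicit interval. For linear inequalities this is their algorithm unchanged. Each problem has two exact thresholds $1/\lambda\le1/\sigma$, which depend on the sets only through their recession cones. Below the first, the iterates converge to a solution. Between the two, the iterates can stay away from the solution set, yet they are always bounded and the auxiliary points of the algorithm always approach that set. For $1/\sigma<\gamma<4/\sigma$, the iterates escape to infinity from an open set of initial points. In the first test problem of Dang and Xue, with equal normalized weights, the second threshold is $105$, whereas $1/\rho(A^TA)\le1/47$.

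**MSC:** 47J25; 65K05; 90C25

**Keywords:** multiple-set split feasibility problem; forward-backward-forward method; step size; recession cone

## 1 Introduction

Let $C_1,\dots,C_m\subseteq\mathbb R^N$ and $Q_1,\dots,Q_r\subseteq\mathbb R^M$ be closed convex sets, and let $A$ be a real $M\times N$ matrix. The multiple-set split feasibility problem (MSSFP) asks for a point of
$$S=\Big\{x \;\Big|\; x\in C=\bigcap_{i=1}^m C_i,\quad Ax\in\bigcap_{j=1}^r Q_j\Big\}.$$
It was introduced in [1] as a model for radiation therapy planning. The case $m=r=1$ is the split feasibility problem [2], usually solved by the CQ algorithm [3] or its half-space relaxation [4]. We assume throughout that $S\ne\emptyset$.

Fix positive weights with $\sum_i\alpha_i=\sum_j\beta_j=1$, and put
$$f(x)=\frac12\sum_j\beta_j\operatorname{dist}(Ax,Q_j)^2,\qquad F=\nabla f=\sum_j\beta_jA^T(I-P_{Q_j})A .$$
Dang and Xue [5] proposed the iteration
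$$y^k=\sum_i\alpha_iP_{C_i}\big(x^k-\gamma F(x^k)\big),\quad d^k=x^k-y^k+\gamma\big(F(y^k)-F(x^k)\big),\quad x^{k+1}=x^k-t_kd^k, \tag{1.1}$$
with each set replaced by a subgradient half-space at the current iterate. For linear inequalities the replacement changes nothing. Their convergence theorem requires $\gamma<1/\rho(A^TA)$, where $\rho$ is the spectral radius. Their first experiment, however, has $1/\rho(A^TA)\le1/47$ and uses $\gamma=0.6$, $1$ and $1.8$, together with the small relaxation $t_k=0.1$. This raises a question. *For a given problem, how far can $\gamma$ be increased if $t_k$ is reduced, and what does the iteration then compute?*

Iteration (1.1) is a relaxed form of Tseng's method [6], whose classical range is $\gamma<1/L$ for a Lipschitz constant $L$ of $F$. The general frameworks [7, 8] cover it through monotonicity of $I-\gamma F$, which is lost once $1/\gamma$ is below the least such $L$. Hsieh et al. [9] combine a larger extrapolation step with a smaller update step, but still keep the former below $1/L$. Arbitrarily large extrapolation has been studied for bilinear games [10]. Under-relaxation extends the forward-backward method to $\gamma<4/L$ [7, 11], and adaptive CQ methods [12] avoid $L$ by varying the step. We know of no earlier result that gives the exact range of a fixed $\gamma$ in (1.1) for each individual problem.

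The range turns out to be governed by the sets at infinity, and not by $L$. We define constants $\kappa\le\sigma\le\lambda\le L$ from their recession cones. With $1/0=\infty$, and with relaxation parameters satisfying the explicit condition (3.3), we prove the following.

- If $\gamma<1/\lambda$, then $x^k$ converges to a solution from every initial point.
- If $1/\lambda<\gamma<1/\sigma$, then $x^k$ stays away from $S$ for a nonempty open set of initial points. Nevertheless, from every initial point, $x^k$ is bounded, $d^k\to0$ and $\operatorname{dist}(y^k,S)\to0$.
- If $1/\sigma<\gamma<4/\kappa$, then $\|x^k\|\to\infty$ for a nonempty open set of initial points.

Both ratios $L/\lambda$ and $\lambda/\sigma$ can be arbitrarily large, and $\sigma$ can vanish.

The proofs use the function $\frac12\|x-z\|^2-\gamma f(x)$. When it is convex, it is a familiar Bregman kernel (see Remark 2 in the arXiv version of [7]), and the first step of our descent estimate is the usual mirror descent computation [13]. Here it may be nonconvex and unbounded below. What decides boundedness is its growth on one cone, in which all displacements of the algorithm lie. That wide cones favour long steps is an older idea, found in work on reflections and obtuse cones [14, 15].

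Section 2 collects the convex analysis we need. Section 3 proves convergence and divergence. Section 4 gives examples, including the first test problem of [5], and Section 5 concludes.

## 2 Preliminaries

Write $s_+=\max\{s,0\}$. The recession cone of a nonempty closed convex set $D$ is $D^\infty=\{e\mid D+e\subseteq D\}$. The dual of a cone $K$ is $K^*=\{v\mid\langle v,e\rangle\ge0\ \ \forall e\in K\}$. The variational inequality for the projection shows that $w=x-P_Dx$ satisfies
$$\langle w,x-z\rangle\ge\|w\|^2\quad(z\in D),\qquad \langle w,e\rangle\le0\quad(e\in D^\infty). \tag{2.1}$$

**Lemma 2.1** ([16], Theorems 6.3, 8.2, 10.1 and Corollaries 8.3.2–8.3.4, 14.2.1)

(a) *If $z\in D$, then $D^\infty=\bigcap_{s>0}s^{-1}(D-z)$. If $z^k\in D$, $s_k\to\infty$ and $z^k/s_k\to e$, then $e\in D^\infty$.*

(b) *$C^\infty=\bigcap_iC_i^\infty$ and $S^\infty=C^\infty\cap\bigcap_jA^{-1}(Q_j^\infty)$.*

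(c) *The function $\ell(v)=\inf_{z\in S}\langle z,v\rangle$ is finite and continuous on the relative interior of $(S^\infty)^*$.*

From now on let
$$K=S^\infty,\qquad g(v)=\sum_j\beta_j\operatorname{dist}(Av,Q_j^\infty)^2 .$$
The function $g$ is convex, continuously differentiable and positively homogeneous of degree two. Its square root is subadditive, because the distance to a convex cone is subadditive.

**Lemma 2.2** *For $z\in S$ and $x,v\in\mathbb R^N$,*
$$\langle F(x),x-z\rangle\ge2f(x), \tag{2.2}$$
$$\langle F(x),v\rangle\le\sqrt{2f(x)\,g(v)}, \tag{2.3}$$
$$2f(z+v)\le g(v)=\lim_{s\to\infty}2f(z+sv)/s^2. \tag{2.4}$$

*Proof* Put $w_j=(I-P_{Q_j})Ax$. The first inequality in (2.1) gives $\langle w_j,Ax-Az\rangle\ge\|w_j\|^2$, and (2.2) follows by summation. The second gives $\langle w_j,Av\rangle\le\|w_j\|\operatorname{dist}(Av,Q_j^\infty)$, and (2.3) follows from the Cauchy–Schwarz inequality.

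Finally,
$$s^{-1}\operatorname{dist}(Az+sAv,Q_j)=\operatorname{dist}\big(Av,s^{-1}(Q_j-Az)\big).$$
As $s$ increases, the closed sets on the right decrease to $Q_j^\infty$. Their points nearest to $Av$ are bounded and cluster only in $Q_j^\infty$. Hence the distances increase to $\operatorname{dist}(Av,Q_j^\infty)$, which proves (2.4). □

## 3 Algorithm and its convergence

### 3.1 The algorithm and its thresholds

Define
$$\lambda=\max_{\|v\|\le1}g(v),\qquad \sigma=\max_{v\in K^*,\ \|v\|\le1}g(v),\qquad \kappa=\max_{v\in(C^\infty)^*,\ \|v\|\le1}g(v). \tag{3.1}$$
Extremal problems of this kind are studied as cone-constrained singular value problems [17]. Since $K\subseteq C^\infty$, we have $\kappa\le\sigma\le\lambda$. If $F$ is $L$-Lipschitz, then $2f(z+v)\le L\|v\|^2$ for $z\in S$, so $\lambda\le L$ by (2.4). In particular, $\lambda\le\rho(A^TA)$.

Taking $v=F(x)$ and then $v\in K$ in (2.3), we obtain
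$$\|F(x)\|^2\le2\lambda f(x),\qquad -F(x)\in K^*. \tag{3.2}$$

Suppose that $\gamma\kappa<4$. This includes every $\gamma<4/\sigma$, and every $\gamma>0$ if $C=\mathbb R^N$. The function
$$\theta(t)=2t+\gamma\lambda-\gamma(\lambda-\kappa)(1-t)_+^2$$
is continuous and strictly increasing on $[0,2]$, with $\theta(0)=\gamma\kappa<4\le\theta(2)$. Let $\bar t\in(0,2]$ be the solution of $\theta(\bar t)=4$. For instance, $\bar t=2-\gamma\lambda/2$ if $\gamma\lambda\le2$.

**Algorithm 3.1** Choose $\gamma>0$ and a sequence $\{t_k\}$ with
$$\gamma\kappa<4,\qquad 0<\inf_kt_k\le\sup_kt_k<\bar t. \tag{3.3}$$
Starting from $x^0\in\mathbb R^N$, compute
$$u^k=x^k-\gamma F(x^k),\quad y^k=\sum_i\alpha_iP_{C_i}u^k,\quad d^k=u^k-y^k+\gamma F(y^k),\quad x^{k+1}=x^k-t_kd^k .$$

This is iteration (1.1). Condition (3.3) is in force throughout Section 3. For a point $x$, let $u$ and $y$ be the points computed from it in this way, and set
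$$E(x)=\sum_i\alpha_i\operatorname{dist}(u,C_i)^2+2\gamma f(y),\qquad h_z(x)=\tfrac12\|x-z\|^2-\gamma f(x).$$
The function $E$ is continuous, and $E(x)=0$ implies $y=u\in S$.

### 3.2 Convergence of the algorithm

**Lemma 3.1** *There is a constant $c>0$, independent of $x^0$, such that for all $z\in S$ and all $k$,*
$$h_z(x^k)-h_z(x^{k+1})\ \ge\ t_k\langle u^k-z,d^k\rangle-\frac{t_k^2}{2}\|d^k\|^2\ \ge\ cE(x^k). \tag{3.4}$$
*Moreover, $\|d^k\|^2\le(1+\gamma\lambda)E(x^k)$ and $x^k-x^0\in K^*$.*

*Proof* We omit the index $k$. The first inequality in (3.4) follows by expanding $\|x-td-z\|^2$ and using $f(x-td)\ge f(x)-t\langle F(x),d\rangle$.

Write $d=b+e$, where $b=u-y=\sum_i\alpha_i(u-P_{C_i}u)$ and $e=\gamma F(y)$. Define $p,q\ge0$ by
$$p^2=\sum_i\alpha_i\operatorname{dist}(u,C_i)^2,\qquad q^2=2\gamma f(y),$$
so that $E(x)=p^2+q^2$. We have $\|b\|\le p$, and $\|e\|\le\sqrt{\gamma\lambda}\,q$ by (3.2). This gives the bound on $\|d\|^2$.

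By (2.1), $-b\in(C^\infty)^*\subseteq K^*$, and $-e\in K^*$ by (3.2). Hence every displacement $-td$ lies in the convex cone $K^*$, and so does $x^k-x^0$.

From (2.1) and (2.2),
$$\langle u-z,b\rangle\ge p^2,\qquad \langle u-z,e\rangle=\langle y-z,e\rangle+\langle b,e\rangle\ge q^2+\langle b,e\rangle .$$
Therefore
$$2\langle u-z,d\rangle-t\|d\|^2\ge(2-t)p^2+(2-t\gamma\lambda)q^2+2(1-t)\langle b,e\rangle. \tag{3.5}$$
Applying (2.3) at $y$, first with $v=-b\in(C^\infty)^*$ and then with $v=b$, gives
$$-\sqrt{\gamma\kappa}\,pq\le\langle b,e\rangle\le\sqrt{\gamma\lambda}\,pq .$$
Put $\kappa_t=\kappa$ for $t\le1$ and $\kappa_t=\lambda$ for $t>1$. The right side of (3.5) is then at least
$$(2-t)p^2-2|1-t|\sqrt{\gamma\kappa_t}\,pq+(2-t\gamma\lambda)q^2 .$$
The coefficients of this quadratic form are continuous in $t$. For $t<\bar t$ the first is positive, and the determinant is
$$(2-t)(2-t\gamma\lambda)-(1-t)^2\gamma\kappa_t=4-\theta(t)>0 .$$
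Thus the form is uniformly positive definite for $t\in[\inf t_k,\sup t_k]$. Multiplying by $t/2$ proves (3.4). □

We first locate the threshold for convergence of $x^k$ to a solution.

**Theorem 3.1** (a) *If $\gamma\lambda<1$, then $\{x^k\}$ converges to a point of $S$ for every $x^0$.*

(b) *If $\gamma\lambda>1$, then $\inf_k\operatorname{dist}(x^k,S)>0$ for all $x^0$ in a nonempty open set.*

*Proof* (a) By (2.4),
$$h_z(x)\ge\tfrac12(1-\gamma\lambda)\|x-z\|^2\qquad(z\in S). \tag{3.6}$$
Lemma 3.1 shows that $\{x^k\}$ is bounded and $\sum_kE(x^k)<\infty$. If $\bar x$ is a cluster point, then $E(\bar x)=0$, so $\bar u=\bar x-\gamma F(\bar x)\in S$. By (3.2) and (2.4),
$$\|\bar x-\bar u\|^2=\gamma^2\|F(\bar x)\|^2\le2\gamma^2\lambda f(\bar x)\le(\gamma\lambda)^2\|\bar x-\bar u\|^2 .$$
Hence $\bar x=\bar u\in S$. The sequence $h_{\bar x}(x^k)$ is nonincreasing and has a subsequence tending to $0$. By (3.6), $x^k\to\bar x$.

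(b) Fix $z\in S$ and a vector $v$ with $\gamma g(v)>\|v\|^2$. By (2.4), $h_z(z+sv)<0$ for large $s$. Thus the open set $\{h_z<0\}$ is nonempty. For $x^0$ in this set, (2.4) and Lemma 3.1 give
$$\tfrac12\gamma\lambda\operatorname{dist}(x^k,S)^2\ge\gamma f(x^k)\ge-h_z(x^k)\ge-h_z(x^0)>0 .\qquad\square$$

The algorithm continues to solve the problem beyond this threshold, provided that $y^k$ is taken as its output.

**Theorem 3.2** *Let $\gamma\sigma<1$, let $x^0$ be arbitrary, and put $R=\operatorname{dist}(x^0,S)$. Then*
$$\|x^k-x^0\|\le\frac{2+\sqrt{\gamma\lambda}}{1-\sqrt{\gamma\sigma}}\,R,\qquad \sum_{k=0}^\infty\|d^k\|^2\le c'R^2,\qquad \operatorname{dist}(y^k,S)\to0,$$
*where $c'$ does not depend on $x^0$. If $S$ has an interior point, then $\sum_k\|x^{k+1}-x^k\|<\infty$. In that case $x^k$ converges to some $\bar x$, and $y^k\to\bar x-\gamma F(\bar x)\in S$.*

*Proof* Let $z=P_Sx^0$ and $v^k=x^k-x^0\in K^*$. By (2.4) and subadditivity of $\sqrt g$,
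$$\sqrt{2f(x^k)}\le\sqrt{g(x^0-z)}+\sqrt{g(v^k)}\le\sqrt\lambda\,R+\sqrt\sigma\,\|v^k\|. \tag{3.7}$$
Since $h_z(x^k)\le h_z(x^0)\le R^2/2$, we also have $\|x^k-z\|\le R+\sqrt{2\gamma f(x^k)}$. Consequently
$$\|v^k\|\le\big(2+\sqrt{\gamma\lambda}\big)R+\sqrt{\gamma\sigma}\,\|v^k\|,$$
which is the first assertion.

Summing (3.4) gives
$$c\sum_kE(x^k)\le R^2/2+\gamma\sup_kf(x^k).$$
By (3.7) and the first assertion, the right side is at most a constant times $R^2$. The second assertion now follows from Lemma 3.1. Also, $E$ vanishes at every cluster point of the bounded sequence $\{x^k\}$. Thus $\{y^k\}$ is bounded and clusters only in $S$, which is the third assertion.

Suppose that $S$ contains the closed ball with centre $w$ and radius $\varepsilon>0$. For $d^k\ne0$, inequality (3.4) with $z=w+\varepsilon d^k/\|d^k\|$ yields
$$\varepsilon\|x^{k+1}-x^k\|\le h_w(x^k)-h_w(x^{k+1}).$$
This is trivially true for $d^k=0$. Since $h_w(x^k)$ is bounded, the path has finite length. The remaining statements follow by continuity. □

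In particular, the stopping test $\|d^k\|<\varepsilon$ of [5] is met for some $k\le c'R^2/\varepsilon^2$.

### 3.3 Divergence beyond the second threshold

Define the set of stationary values
$$\Sigma=\big\{g(v)\ \big|\ v\in K^*,\ \|v\|=1,\ g(v)v-\tfrac12\nabla g(v)\in K\big\}.$$

**Theorem 3.3** *Let $1/\sigma<\gamma<4/\kappa$.*

(a) *There is a nonempty open set of initial points for which $\|x^k\|\to\infty$.*

(b) *If $1/\gamma\notin\Sigma$, then $\|x^k\|$ and $\|d^k\|$ eventually exceed an increasing geometric sequence for these initial points. The set $\Sigma$ is finite if $K$ and all $Q_j^\infty$ are semialgebraic, for example polyhedral.*

*Proof* After a translation we may assume that $0\in S$. Write $h=h_0$, so that $h_z(x)=h(x)-\langle z,x\rangle+\frac12\|z\|^2$.

(a) Since $\gamma\sigma>1$ and $g$ is continuous, some $v$ in the relative interior of $K^*$ satisfies $\gamma g(v)>\|v\|^2$. Put $\delta(x)=\ell(x)-2h(x)$, with $\ell$ as in Lemma 2.1. By (2.4),
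$$\delta(sv)/s^2\to\gamma g(v)-\|v\|^2>0\qquad(s\to\infty).$$
Thus $U=\{x\in\operatorname{ri}K^*\mid\delta(x)>0\}$ is nonempty, and it is open in the linear span of $K^*$. Let $x^0\in U$.

Fix $k$ and put $w=P_Su^k$. The point $w/2$ belongs to $S$. Summing (3.4) over the first $k$ steps with $z=w/2$, we get
$$2h(x^k)-\langle w,x^k\rangle\le2h(x^0)-\langle w,x^0\rangle-2c\sum_{l<k}E(x^l)\le-\delta(x^0)-2c\sum_{l<k}E(x^l).$$
On the other hand, (2.2) gives
$$\langle u^k,x^k\rangle=\|x^k\|^2-\gamma\langle F(x^k),x^k\rangle\le2h(x^k).$$
Combining the two inequalities,
$$\|x^k\|\operatorname{dist}(u^k,S)\ \ge\ \langle w-u^k,x^k\rangle\ \ge\ \delta(x^0)+2c\sum_{l<k}E(x^l). \tag{3.8}$$

Suppose that a subsequence of $\{x^k\}$ converges to $\bar x$. The left side of (3.8) is bounded along it, so $\sum_lE(x^l)<\infty$ and $E(\bar x)=0$. Then $\operatorname{dist}(u^k,S)\to0$ along the subsequence, which contradicts (3.8) because $\delta(x^0)>0$. Hence $\|x^k\|\to\infty$.

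The span of $K^*$ is the orthogonal complement of $V=K\cap(-K)$. For $e\in V$ we have $C_i+e=C_i$ and $Q_j+Ae=Q_j$. Adding $e$ to $x^0$ therefore adds $e$ to every $x^k$ and leaves $d^k$ unchanged. The open set $U+V$ has the required property.

(b) It suffices to consider $x^0\in U$. Since $\ell\le0$, we have $h(x^k)\le h(x^0)<0$. Put $s_k=\|x^k\|$, and suppose that $E(x^k)/s_k^2\to0$ along a subsequence. We may assume that $x^k/s_k\to v$ along it, where $v\in K^*$ and $\|v\|=1$.

The differentiable convex functions $f(s_k\,\cdot)/s_k^2$ converge pointwise to $g/2$. Hence they and their gradients converge uniformly on bounded sets ([16], Theorems 10.8 and 25.7). Thus
$$u^k/s_k\to e:=v-\tfrac\gamma2\nabla g(v).$$
By the definition of $E$, the quantities $\operatorname{dist}(u^k,C_i)$, $\|u^k-y^k\|$ and $\operatorname{dist}(Ay^k,Q_j)$ are all $o(s_k)$. Lemma 2.1 gives $e\in K$. Using Euler's identity,
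$$0\le\langle e,v\rangle=1-\gamma g(v)=\lim 2h(x^k)/s_k^2\le0 .$$
So $g(v)=1/\gamma$ and $g(v)v-\frac12\nabla g(v)=e/\gamma\in K$, contrary to $1/\gamma\notin\Sigma$.

It follows that $E(x^k)\ge\varepsilon s_k^2$ for some $\varepsilon>0$ and all large $k$. Since $-h(x^k)\le\gamma\lambda s_k^2/2$, inequality (3.4) gives
$$-h(x^{k+1})\ge\Big(1+\frac{2c\varepsilon}{\gamma\lambda}\Big)\big(-h(x^k)\big).$$
Hence $s_k$ grows at least geometrically. So does $\|d^k\|$, because (3.4), (3.2) and (2.4) give
$$c\varepsilon s_k^2\le2\|u^k\|\,\|d^k\|\le2(1+\gamma\lambda)s_k\|d^k\| .$$

Finally, let $W$ be the set of vectors $v$ in the definition of $\Sigma$. For $v\in W$, the vector $e_v=g(v)v-\frac12\nabla g(v)\in K$ is orthogonal to $v$. Hence, for all $v'\in W$,
$$\tfrac12\langle\nabla g(v),v'-v\rangle=g(v)\big(\langle v,v'\rangle-1\big)-\langle e_v,v'\rangle\le0 .$$
Letting $v'$ approach $v$ from both sides along a smooth curve in $W$ shows that $g$ has derivative zero along that curve. In the semialgebraic case, $W$ is a finite union of connected smooth manifolds [18]. The function $g$ is constant on each, so $\Sigma$ is finite. □

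## 4 Examples

**Example 4.1** If all $Q_j$ are bounded, then $g(v)=\|Av\|^2$ and $K\subseteq\ker A$. Thus $K^*$ contains the range of $A^T$, and $\sigma=\lambda=\rho(A^TA)$. The bound of [5] is therefore the exact threshold of Algorithm 3.1 for every such problem.

**Example 4.2** Let $C=\mathbb R^2$, $r=1$, $A=\operatorname{diag}(1,\varepsilon)$ and $Q_1=\{y\mid y_2\le-\varepsilon|y_1|\}$, where $\varepsilon>0$. Then $\operatorname{dist}(Av,Q_1)\le\varepsilon(|v_1|+|v_2|)$, so $\lambda\le2\varepsilon^2$. However, $F(x)=A^TAx$ on the open cone $|x_1|<\varepsilon^2x_2$, so every Lipschitz constant of $F$ is at least $1$. Even the first threshold can thus exceed $1/L$ by an arbitrary factor.

**Example 4.3** Let $C_i$ and $Q_j$ be half-spaces with outer normals $n_i$ and $\eta_j$, and suppose that $a_j=A^T\eta_j\ne0$. Then, by Farkas' lemma,
$$K^*=-\operatorname{cone}\{n_i,a_j\},\qquad g(v)=\sum_j\frac{\beta_j}{\|\eta_j\|^2}\langle a_j,v\rangle_+^2 .$$
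Hence $\sigma=0$ exactly when all products $\langle a_j,a_l\rangle$ and $\langle a_j,n_i\rangle$ are nonnegative. In that case Theorem 3.2 applies to every $\gamma>0$.

Nearly orthogonal normals also give a wide gap between the thresholds. Let $G$ have the normalized vectors $n_i,a_j$ as rows, and suppose that $\|GG^T-I\|\le\varepsilon<1$. For $v=-G^T\xi$ with $\xi\ge0$, we have $\|(Gv)_+\|\le\varepsilon\|\xi\|$ and $\|v\|^2\ge(1-\varepsilon)\|\xi\|^2$. Since $\beta_j\|a_j\|^2/\|\eta_j\|^2\le\lambda$ for each $j$, it follows that $\sigma\le\lambda\varepsilon^2/(1-\varepsilon)$.

**Example 4.4** The first test problem of [5] consists of five linear inequalities in $\mathbb R^5$. Their normals are
$$n_1=(1,2,1,1,0),\qquad n_2=(0,1,0,4,4),$$
$$a_1=(4,-2,3,-1,8),\qquad a_2=(8,4,16,7,-4),\qquad a_3=(6,-2,2,-5,8).$$
The right-hand sides are $5,1,1,6,10$, and $\|\eta_j\|^2=2,13,5$. We take $\alpha_i=1/2$ and $\beta_j=1/3$. The Gram matrix of the normals is
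$$\begin{pmatrix}7&6&2&39&-1\\6&33&26&16&10\\2&26&94&33&103\\39&16&33&401&5\\-1&10&103&5&133\end{pmatrix}.$$
In particular, $\rho(A^TA)\ge\|a_1\|^2/\|\eta_1\|^2=47$ and $\lambda\ge47/3$.

Each of $a_1$, $a_2$ and $7a_3+n_1$ has nonnegative inner product with all five normals. So for $v\in K^*$, only $a_3$ contributes to $g(v)$, and
$$\langle a_3,v\rangle\le-\langle n_1,v\rangle/7\le\|v\|/\sqrt7,$$
with equality at $v=-n_1$. Therefore
$$\sigma=\frac13\cdot\frac15\cdot\frac17=\frac1{105}.$$
The three step sizes used for this problem in [5] all lie between the two thresholds. Here condition (3.3) can be dispensed with, and the critical value can be settled too.

**Proposition 4.1** *In Example 4.4, let $t_k\in(0,2)$ with $\sum_kt_k=\infty$, and run (1.1). If $0<\gamma<105$, then for every $x^0$ the sequence $\{x^k\}$ converges and $\{y^k\}$ converges to a solution. If $\gamma\ge105$, there is an $x^0$ with $\|x^k\|\to\infty$ and $\inf_k\operatorname{dist}(y^k,S)>0$.*

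*Proof* Put $\mu=\gamma/15$. By the residual of an inequality we mean its left side minus its right side. The vector $d^k$ is a nonnegative combination of the five normals. Each coefficient is a fixed positive multiple of the positive part of the corresponding residual, taken at $u^k$ for $n_i$ and at $y^k$ for $a_j$. Thus $x^0-x^k$ is a combination of the normals with nonnegative, nondecreasing coefficients. The vectors $x^k-u^k$ and $u^k-y^k$ are nonnegative combinations as well.

Let $n$ be one of $n_2,a_1,a_2$, and let $\xi_k$ be its coefficient in $x^0-x^k$. Its row of the Gram matrix is positive. Hence its residuals at $x^k,u^k,y^k$ are at most its residual at $x^0$ minus $\xi_k\|n\|^2$. These residuals are therefore bounded above. Moreover, $\xi_k$ has bounded increments and stops increasing beyond a fixed level, so it is bounded.

Let $X_k$ and $Y_k$ be the coefficients of $n_1$ and $a_3$ in $x^0-x^k$. Let $\pi_k$ and $\omega_k$ be the residuals of $a_3$ at $x^k$ and $y^k$, and let $\nu_k$ be the residual of $n_1$ at $u^k$. With $O(1)$ bounded uniformly in $k$,
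$$\pi_k=X_k-133Y_k+O(1),\qquad \nu_k=Y_k-7X_k+\mu(\pi_k)_++O(1),$$
$$\omega_k=\pi_k-133\mu(\pi_k)_++\tfrac1{14}(\nu_k)_++O(1),$$
$$X_{k+1}=X_k+\tfrac{t_k}{14}(\nu_k)_+,\qquad Y_{k+1}=Y_k+t_k\mu(\omega_k)_+ .$$

Suppose that $\mu<7$. We show that $Z_k=\max\{X_k,Y_k\}$ does not increase once it is large enough.

If $Y_k\ge X_k/2$, then $\pi_k\le-131Y_k+O(1)<0$. Hence $\nu_k=Y_k-7X_k+O(1)$ and $\omega_k\le-130Y_k+O(1)<0$. Thus $Y_{k+1}=Y_k$ and
$$X_{k+1}\le\max\{X_k,\ Y_k/7+O(1)\}\le Z_k .$$

If $Y_k<X_k/2$, note that $Y-7X_k+\mu(X_k-133Y)_+$ is convex in $Y$. Evaluating it at $Y=0$ and $Y=X_k$ gives $\nu_k\le-\min\{7-\mu,6\}X_k+O(1)<0$. Thus $X_{k+1}=X_k$. Since $\mu(1-133\mu)\le1/532$,
$$Y_{k+1}\le X_k/2+X_k/266+O(1)\le Z_k .$$

While $Z_k$ is below a fixed level, its increments are bounded. So all five coefficients are bounded, and being monotone they converge. Hence $x^k$, $u^k$ and $y^k$ converge. Because $\sum_kt_k=\infty$, the limits of the five coefficients of $d^k$ are zero. This says that $\lim u^k=\lim y^k\in S$.

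Now suppose that $\mu\ge7$, and let $x^k=a_3-sn_1$ with $s\ge51$. The inequalities of $n_2,a_1,a_2$ hold at $x^k$, and hence at $u^k$ and $y^k$. Direct calculation gives
$$\pi_k=s+123,\qquad \nu_k=(\mu-7)s+123\mu-6\ge855,\qquad \omega_k=(1-133\mu)\pi_k+\nu_k/14<0,$$
where the last inequality uses $\nu_k<\mu\pi_k$. Thus $x^{k+1}$ has the same form, with $s$ increased by $t_k\nu_k/14$. Starting from $x^0=a_3-51n_1$, we obtain $\|x^k\|\to\infty$. The residual of $n_1$ at $y^k$ equals $\nu_k/2\ge855/2$ for every $k$. □

The distinction between $x^k$ and $y^k$ already matters at the initial point $x^0=(1,1,1,1,1)$ of [5]. Its residuals are $(0,8,11,25,-1)$, and
$$u^0=x^0-\gamma\big(\tfrac{11}6a_1+\tfrac{25}{39}a_2\big)$$
lies in $S$ for every $\gamma\ge0.6$. So $d^0=0$, and $x^k$ remains forever at an infeasible point, while $y^0$ is a solution. The iteration counts in [5] are reported for weights $1/5$, which do not satisfy the normalization of the algorithm, and we do not attempt to reproduce them.

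**Example 4.5** Theorem 3.2 does not extend to subgradient half-spaces of nonlinear constraints. Take $C=\mathbb R$, $r=1$, $A=1$ and $Q_1=\{y\mid e^y-1\le0\}$, so that $\sigma=0$ and $\rho(A^TA)=1$. Let $x^0\ge\gamma\ge1$. The half-space used in [5] is $\{y\le x^0-(1-e^{-x^0})\}$, and it contains $y^0=x^0-\gamma(1-e^{-x^0})>0$. Hence $d^0=0$, although neither $x^0$ nor $y^0$ is feasible.

## 5 Conclusion

For a consistent MSSFP, with exact projections and under condition (3.3), the iteration of Dang and Xue has two exact step-size thresholds. At $1/\lambda$ the main iterates cease to converge to a solution from every initial point. At $1/\sigma$ they cease to be bounded from every initial point. Between these values the auxiliary points $y^k$ still approach the solution set, and they should be returned as the output.

Our general theorems do not treat the critical values themselves, the range $\gamma\kappa\ge4$, or relaxation parameters $t_k\ge\bar t$; for $\gamma<1/\rho(A^TA)$, the analysis in [5] covers any compact range of $t_k$ in $(0,2)$. We also leave open whether the whole sequence $\{y^k\}$ converges between the thresholds when $S$ has empty interior.
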